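# Tensor train approximation with nearly minimal storage: a threshold at $1/\sqrt2$ for the fixed-precision problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fixed-precision problem for the tensor train (TT) decomposition, any TT-rank that meets the tolerance $\epsilon$ is acceptable. This paper asks how close an efficient algorithm can come to the smallest number of parameters, when its output is compared with the smallest train meeting the tolerance $\theta\epsilon$. For tensors of order $N$, TT-SVD matches this benchmark with $\theta=1/\sqrt{N-1}$. Firstly, we give a deterministic algorithm that is within a factor $(1+\eta)/(1-2\theta^2)$ of it for all $\theta<1/\sqrt2$, whatever the order and the mode sizes. Secondly, for $1/\sqrt2\le\theta<1$ we obtain a factor $O_\theta(I)$, where $I$ is the largest mode size. Thirdly, we show that the jump is unavoidable: for $\theta>1/\sqrt2$ and input in the TT format, the factor $I^{1-\xi}$ is NP-hard for every $\xi>0$, and under the Unique Games Conjecture the order $I$ is optimal. Finally, no rule based only on the singular values of the unfoldings achieves a bounded factor once $\theta>1/\sqrt{N-1}$.

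## 1 Introduction

The TT decomposition [12] represents a tensor $\mathcal A\in\mathbb R^{I_1\times\dots\times I_N}$ by $N$ cores of sizes $\mu_{n-1}\times I_n\times\mu_n$. In the fixed-precision problem a relative tolerance $\epsilon$ is given, and the algorithm has to choose the ranks. The same problem arises in TT rounding, where $\mathcal A$ is already a train.

Che, Wei and Yan [4] call any rank vector that meets the tolerance an $\epsilon$-TT-rank. They propose a greedy rule and an adaptive randomized algorithm for finding one, and tabulate the ranks that several methods return. These differ widely. For their Washington DC Mall tensor with $\epsilon=0.5$, the ranks run from $(3,18,6,1)$ to $(12,143,204,12)$, that is, from $6{,}480$ to $1{,}268{,}388$ parameters. The tables do not tell us how far even the best of these is from the minimum.

Let $S_{\mathcal A}(\epsilon)$ be the least number of parameters of a train with relative error at most $\epsilon$. We say that an algorithm *achieves* $(\theta,\beta)$ if it always returns an $\epsilon$-TT-rank with at most $\beta S_{\mathcal A}(\theta\epsilon)$ parameters.

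TT-SVD achieves $(1/\sqrt{N-1},1)$ [12]. The closest work on choosing ranks is that of Ghadiri *et al.* [5], who optimize them under a storage budget using the singular values of the unfoldings. Their bound on the squared error loses the number of edges of the network, which is $N-1$ for a train. For a prescribed rank $k$, Mahankali *et al.* [10] obtain an error within a factor $1+\eta$ of the best at rank $\widetilde O(Nk/\eta)$, so the storage grows by a factor $\widetilde O(N^2/\eta^2)$. We know of no earlier guarantee for the fixed-precision problem in which both $\theta$ and $\beta$ are independent of $N$.

Accordingly, **the first objective** is to remove the dependence on $N$, and **the second objective** is to determine how large $\theta$ can be. With $I=\max_nI_n$ and any $0<\eta\le1$, the contributions are these.

1. Algorithm 2 achieves $\bigl(\theta,(1+\eta)/(1-2\theta^2)\bigr)$ for all $\theta<1/\sqrt2$ with a single output (Theorem 4.1). It costs a polylogarithmic number of TT roundings.
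2. Algorithm 3 achieves $\bigl(\theta,(1+\eta)I/(1-\theta^2)^2\bigr)$ for all $\theta<1$ (Theorem 4.2).
3. For $\theta>1/\sqrt2$, achieving $\beta=I^{1-\xi}$ is NP-hard. Under the Unique Games Conjecture, $\beta=c_\theta I$ is hard for every fixed $I$ (Theorem 5.2).
4. For $\theta>1/\sqrt{N-1}$, TT-SVD and every rule that reads only the singular values of the unfoldings have unbounded $\beta$ (Theorem 4.3).

The constant $\sqrt2$ appears because the size of a core is a product of two ranks. If a core is too large, one of its two ranks is too large, but we cannot tell which. Our algorithm spends the same amount of error on both. This is the factor-two method of Bar-Yehuda and Even [3] for vertex cover, and the lower bound shows that vertex cover is really contained in the problem.

Two other ingredients are borrowed. The shrinkage of squared singular values is that of Frequent Directions [6]; a related soft thresholding of tensor unfoldings is due to Bachmayr and Schneider [2]. The search over a price for the constrained resource is standard in approximation algorithms, see for example [7].

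### 1.1 Notations and organizations

Matrices are bold capitals, tensors are calligraphic, $\|\cdot\|$ is the Frobenius norm, and $x_+=\max\{x,0\}$. The standard basis vectors are $\mathbf e_i$, and *reshape* has its MATLAB meaning.

Section 2 collects definitions and a lemma on matrices. Section 3 describes the algorithms and Section 4 analyzes them. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 TT decomposition and storage

For $n=0,\dots,N$, let $\mathbf B_{([n])}$ be the unfolding of $\mathcal B$ whose rows are indexed by the first $n$ modes. We call it the unfolding at *cut* $n$ and write $r_n(\mathcal B)$ for its rank. If $\mathcal B\ne0$, then $r_0=r_N=1$. Every TT representation of $\mathcal B$ has ranks at least $r_n(\mathcal B)$, and one representation attains them all [12]. For a rank vector $\boldsymbol\mu$ with $\mu_0=\mu_N=1$, and for a tensor $\mathcal B$, put
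$$
\operatorname{st}(\boldsymbol\mu)=\sum_{n=1}^N\mu_{n-1}I_n\mu_n,\qquad \operatorname{st}(\mathcal B)=\sum_{n=1}^N r_{n-1}(\mathcal B)\,I_n\,r_n(\mathcal B).
$$
Throughout, $\mathcal A\neq0$, $0<\epsilon<1$ and $R=\max_nr_n(\mathcal A)$. A vector $\boldsymbol\mu$ is an *$\epsilon$-TT-rank* of $\mathcal A$ if some $\mathcal B$ with all $r_n(\mathcal B)\le\mu_n$ satisfies $\|\mathcal A-\mathcal B\|\le\epsilon\|\mathcal A\|$. Thus
$$
S_{\mathcal A}(\epsilon)=\min\{\operatorname{st}(\mathcal B):\|\mathcal A-\mathcal B\|\le\epsilon\|\mathcal A\|\}.
$$

### 2.2 Shrinkage of singular values

Let $\mathbf X$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$ and left singular vectors $\mathbf u_i$. The function $g(t)=\sum_i\min\{\sigma_i^2,t\}$ is continuous and satisfies
$$
g(\tilde t)-g(t)\ge\tilde t-t\qquad(0\le t\le\tilde t\le\sigma_1^2).\tag{2.1}
$$
Hence, for each *amount* $m$ with $0<m<\|\mathbf X\|^2$, there is a unique *level* $t\in(0,\sigma_1^2)$ with $g(t)=m$. We call $\kappa=m/t$ the *effective rank*. Let $\mathbf F(\mathbf X,m)$ be the matrix with columns
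$$
\sqrt{1-t/\sigma_i^2}\;\mathbf u_i\qquad\text{for those } i \text{ with }\sigma_i^2>t .
$$
For $m=0$, let $\mathbf F(\mathbf X,0)$ be the identity.

**Lemma 2.1.** *Let $0<m<\|\mathbf X\|^2$, and let $\mathbf F=\mathbf F(\mathbf X,m)$ have $\mu$ columns. Then $\|\mathbf F\|_2\le1$, and*

(a) $1\le\mu\le\kappa\le\operatorname{rank}(\mathbf X)$;

(b) $\|\mathbf F^\top\mathbf X\|^2=\|\mathbf X\|^2-m$;

(c) *every $\mathbf Y$ of rank at most $r$ satisfies*
$$
\|\mathbf X-\mathbf Y\|^2-\|\mathbf F^\top(\mathbf X-\mathbf Y)\|^2\ge m\,(1-r/\kappa)_+ .
$$

*Proof.* The columns of $\mathbf F$ are orthogonal and have norm below one. Part (a) follows from $\kappa=\sum_i\min\{\sigma_i^2/t,1\}$ and $t<\sigma_1^2$.

Put $\mathbf L=(\mathbf I-\mathbf F\mathbf F^\top)^{1/2}$, so that $\|\mathbf Z\|^2-\|\mathbf F^\top\mathbf Z\|^2=\|\mathbf L\mathbf Z\|^2$ for all $\mathbf Z$. The squared singular values of $\mathbf L\mathbf X$ are $\min\{\sigma_i^2,t\}$. Their sum is $m$, which gives (b). Each is at most $t$, and $\mathbf L\mathbf Y$ has rank at most $r$. The Eckart–Young theorem therefore gives $\|\mathbf L\mathbf X-\mathbf L\mathbf Y\|^2\ge(m-rt)_+$, which is (c). ∎

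## 3 Algorithms for the fixed-precision problem

**Problem 3.1.** Given $\mathcal A$ and $\epsilon$, find a train $\widehat{\mathcal A}$ with $\|\mathcal A-\widehat{\mathcal A}\|\le\epsilon\|\mathcal A\|$ and $\operatorname{st}(\widehat{\mathcal A})\le\beta S_{\mathcal A}(\theta\epsilon)$.

Both algorithms use a left-to-right sweep that may shrink the cuts on both sides of each mode. Start with the row vector $\mathbf X_1=\mathbf A_{([0])}$ and $\nu_0=1$. *Step $n$ with amounts $(m_n,m_n')$* computes
$$
\begin{aligned}
\mathbf F_n&=\mathbf F(\mathbf X_n,m_n)\in\mathbb R^{\nu_{n-1}\times\mu_{n-1}},&
\mathbf X_n'&=\operatorname{reshape}(\mathbf F_n^\top\mathbf X_n,[\mu_{n-1}I_n,\ I_{n+1}\cdots I_N]),\\
\mathbf G_n&=\mathbf F(\mathbf X_n',m_n')\in\mathbb R^{\mu_{n-1}I_n\times\nu_n},&
\mathbf X_{n+1}&=\mathbf G_n^\top\mathbf X_n'.
\end{aligned}
$$
The step is defined whenever $m_n+m_n'<\|\mathbf X_n\|^2$. We write $t_n,\kappa_n$ and $t_n',\kappa_n'$ for the levels and effective ranks of its two shrinkages.

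After step $N$, the matrix $\mathbf X_{N+1}$ is a scalar $x$. Let $\mathbf G_n(i)\in\mathbb R^{\mu_{n-1}\times\nu_n}$ be the $i$-th block of rows of $\mathbf G_n$. The output of the sweep is
$$
\widehat{\mathcal A}=x\,\mathcal T,\qquad \mathcal T(i_1,\dots,i_N)=\mathbf F_1\mathbf G_1(i_1)\,\mathbf F_2\mathbf G_2(i_2)\cdots\mathbf F_N\mathbf G_N(i_N).\tag{3.1}
$$
Absorbing $\mathbf F_{n+1}$ into $\mathbf G_n$ gives a train with ranks $\mu_n\le\nu_n$.

### 3.1 Framework for the first algorithm

Algorithm 1 tests a storage budget $s$. It sets a price $\lambda$ per parameter and shrinks both sides of each core equally, until the amount removed pays for the core. Fix $0<\eta\le1$, and put $\eta_0=\eta/3$ and $\delta=\eta_0/(4R)$.

> **Algorithm 1** (test of a budget $s\ge1$)
>
> 1. Set $\tau=\tau_1=\epsilon^2\|\mathcal A\|^2/2$ and $\lambda=\tau/s$.
> 2. For $n=1,\dots,N$:
>    - (i) For $0<m\le\tau_n$, let $\phi_n(m)=m/(\lambda I_n\kappa_n\kappa_n')$, where $\kappa_n,\kappa_n'$ come from step $n$ with amounts $(m,m)$.
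>    - (ii) If $\phi_n(\tau_n)\le1$, stop and **reject**.
>    - (iii) Otherwise start from $[m,\tilde m]=[\lambda I_n,\tau_n]$ and bisect, keeping $\phi_n(m)\le1<\phi_n(\tilde m)$, until $\tilde m\le(1+\delta)m$.
>    - (iv) Perform step $n$ with amounts $(m,m)$, and set $\tau_{n+1}=\tau_n-m$.
> 3. **Accept** and return (3.1).

> **Algorithm 2** (fixed precision with nearly minimal storage)
>
> 1. Set $s_-=1$, $s_+=\operatorname{st}(\mathcal A)$ and $\widehat{\mathcal A}=\mathcal A$.
> 2. While $s_+>(1+\eta_0)s_-$, run Algorithm 1 with $s=(s_-+s_+)/2$. If it rejects, set $s_-=s$. If it accepts, set $s_+=s$ and replace $\widehat{\mathcal A}$ by its output.
> 3. Return $\widehat{\mathcal A}$.

We count operations in exact arithmetic and charge an SVD its usual cost, as in [4]. First bring $\mathcal A$ to a minimal right-orthogonal TT representation [12]. Then $\mathbf X_n$ and $\mathbf X_n'$ are products of a matrix of size at most $IR\times R$ and a matrix with orthonormal rows. Only the first factor is needed, so one evaluation of $\phi_n$ takes $O(IR^3)$ operations.

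The inner bisection takes $O(\log(s/\delta))$ steps, and the outer one takes $O(\log(\operatorname{st}(\mathcal A)/\eta))$ steps. Since $R\le\operatorname{st}(\mathcal A)$, Algorithm 2 needs
$$
O\bigl(NIR^3\log^2(\operatorname{st}(\mathcal A)/\eta)\bigr)
$$
operations after the initial orthogonalization.

### 3.2 Framework for the second algorithm

The second algorithm shrinks each cut once and prices the square of its rank. Its operation count is the same.

> **Algorithm 3.** Run Algorithm 2 with three changes in Algorithm 1:
>
> 1. set $\tau=\tau_1=\epsilon^2\|\mathcal A\|^2$;
> 2. use amounts $(0,m)$ in place of $(m,m)$;
> 3. use $\phi_n(m)=m/(\lambda\kappa_n'^{\,2})$, and start the bisection from $[\lambda,\tau_n]$.

## 4 Theoretical analysis

The first lemma holds for any admissible amounts. A term whose amount is zero is read as zero.

**Lemma 4.1.** *Suppose that steps $1,\dots,k$ have been performed.*

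(a) *We have $\|\mathbf X_{k+1}\|^2=\|\mathcal A\|^2-\sum_{n\le k}(m_n+m_n')$, and all effective ranks lie in $[1,R]$.*

(b) *Every tensor $\mathcal B$, with $r_n=r_n(\mathcal B)$, satisfies*
$$
\|\mathcal A-\mathcal B\|^2\ge\sum_{n=1}^k\Bigl[m_n\Bigl(1-\frac{r_{n-1}}{\kappa_n}\Bigr)_++m_n'\Bigl(1-\frac{r_n}{\kappa_n'}\Bigr)_+\Bigr].
$$

(c) *If $k=N$, then $\|\mathcal A-\widehat{\mathcal A}\|^2\le\sum_n(m_n+m_n')$ and $\operatorname{st}(\widehat{\mathcal A})\le\sum_n\mu_{n-1}I_n\nu_n$.*

*Proof.* Apply to $\mathcal B$ the same multiplications and reshapings, using the matrices $\mathbf F_n,\mathbf G_n$ computed from $\mathcal A$. Call the results $\mathbf Y_n$ and $\mathbf Y_n'$. For any matrix $\mathbf M$, moving mode $n$ from the columns to the rows turns $\mathbf M\mathbf B_{([n-1])}$ into $(\mathbf I_{I_n}\otimes\mathbf M)\mathbf B_{([n])}$. By induction, $\mathbf Y_n$ is a left multiple of $\mathbf B_{([n-1])}$ and $\mathbf Y_n'$ is a left multiple of $\mathbf B_{([n])}$. Hence
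$$
\operatorname{rank}(\mathbf Y_n)\le r_{n-1},\qquad\operatorname{rank}(\mathbf Y_n')\le r_n .
$$
Taking $\mathcal B=\mathcal A$ and using Lemma 2.1(a),(b) gives (a).

For general $\mathcal B$, Lemma 2.1(c) gives
$$
\begin{aligned}
\|\mathbf X_n-\mathbf Y_n\|^2-\|\mathbf X_n'-\mathbf Y_n'\|^2&\ge m_n(1-r_{n-1}/\kappa_n)_+,\\
\|\mathbf X_n'-\mathbf Y_n'\|^2-\|\mathbf X_{n+1}-\mathbf Y_{n+1}\|^2&\ge m_n'(1-r_n/\kappa_n')_+ .
\end{aligned}
$$
The left-hand sides telescope, and $\|\mathbf X_1-\mathbf Y_1\|=\|\mathcal A-\mathcal B\|$. This proves (b).

Finally, the map $\mathcal B\mapsto\mathbf Y_{N+1}=\langle\mathcal T,\mathcal B\rangle$ is a composition of contractions. So $\|\mathcal T\|\le1$ and $x=\langle\mathcal T,\mathcal A\rangle$. Therefore
$$
\|\mathcal A-x\mathcal T\|^2=\|\mathcal A\|^2-2x^2+x^2\|\mathcal T\|^2\le\|\mathcal A\|^2-x^2 ,
$$
and the error bound follows from (a). The storage bound follows from (3.1). ∎

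### 4.1 The case for Algorithm 2

**Lemma 4.2.** *Algorithm 1 is well defined, and the amount $m$ chosen in (iii) satisfies $m<\tau_n$ and $(1+\eta_0)^{-1}\le\phi_n(m)\le1$.*

*Proof.* Suppose inductively that $\tau_n>0$. By Lemma 4.1(a),
$$
\|\mathbf X_n\|^2=\|\mathcal A\|^2-2\tau+2\tau_n>2\tau_n ,
$$
so $\phi_n$ is defined on $(0,\tau_n]$. Effective ranks are at least one, so $\phi_n(m)\le m/(\lambda I_n)$. If (ii) does not reject, then $\lambda I_n<\tau_n$ and $\phi_n(\lambda I_n)\le1$. The bisection can therefore start, and it ends with $m<\tilde m\le\tau_n$.

We compare the trial steps for $m$ and $\tilde m$, dropping the index $n$ and marking the second step with tildes. Clearly $t\le\tilde t$. By (2.1) and $m=\kappa t\le Rt$,
$$
\tilde t\le t+(\tilde m-m)\le(1+\delta R)\,t.\tag{4.1}
$$

Since $t\le\tilde t$, we have $\tilde{\mathbf F}\tilde{\mathbf F}^\top\preceq\mathbf F\mathbf F^\top$. If $\mathbf W$ is $\mathbf X$ with mode $n$ moved to the rows, then $\mathbf X'^\top\mathbf X'=\mathbf W^\top(\mathbf I\otimes\mathbf F\mathbf F^\top)\mathbf W$, and likewise with tildes. So the squared singular values $a_i$ of $\mathbf X'$ and $\tilde a_i$ of $\tilde{\mathbf X}'$ satisfy $\tilde a_i\le a_i$. By Lemma 2.1(b), $\sum_i(a_i-\tilde a_i)=\tilde m-m$. It follows that
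$$
\sum_i\min\{a_i,\tilde t'\}\le\sum_i\min\{\tilde a_i,\tilde t'\}+\tilde m-m=2\tilde m-m .
$$
If $\tilde t'\ge t'$, then (2.1) and $\tilde t'<\tilde a_1\le a_1$ show that the left-hand side is at least $m+\tilde t'-t'$. In either case,
$$
\tilde t'\le t'+2(\tilde m-m)\le(1+2\delta R)\,t'.
$$
Since $\phi_n(m)=tt'/(\lambda I_nm)$, we conclude that
$$
1<\phi_n(\tilde m)\le(1+\delta R)(1+2\delta R)\,\phi_n(m)\le(1+\eta_0)\,\phi_n(m).\qquad∎
$$

**Lemma 4.3.** *If Algorithm 1 accepts, then $\|\mathcal A-\widehat{\mathcal A}\|\le\epsilon\|\mathcal A\|$ and $\operatorname{st}(\widehat{\mathcal A})\le(1+\eta_0)s$. If it rejects, then $S_{\mathcal A}(\theta\epsilon)\ge(1-2\theta^2)s$ for every $0<\theta<1/\sqrt2$.*

*Proof.* On acceptance, $\sum_nm_n<\tau$. By Lemma 4.1(c), the squared error is below $2\tau=\epsilon^2\|\mathcal A\|^2$. By Lemmas 2.1(a) and 4.2,
$$
\operatorname{st}(\widehat{\mathcal A})\le\sum_nI_n\kappa_n\kappa_n'\le\frac{1+\eta_0}{\lambda}\sum_nm_n\le(1+\eta_0)s .
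$$

Suppose that rejection occurs at index $k$. For the analysis, perform step $k$ with amounts $(\tau_k,\tau_k)$. Then $\sum_{n\le k}m_n=\tau$, and $m_n\le\lambda I_n\kappa_n\kappa_n'$ for all $n\le k$. We use the inequality
$$
(1-y)_++(1-z)_+\ge1-yz\qquad(y,z\ge0).\tag{4.2}
$$
For $y,z\le1$, the difference of the two sides is $(1-y)(1-z)$. For $y\ge1$ we have $(1-z)_+\ge1-yz$, and the case $z\ge1$ is symmetric.

By Lemma 4.1(b) and (4.2), every $\mathcal B$ satisfies
$$
\|\mathcal A-\mathcal B\|^2\ge\sum_{n\le k}m_n\Bigl(1-\frac{r_{n-1}r_n}{\kappa_n\kappa_n'}\Bigr)\ge\tau-\lambda\operatorname{st}(\mathcal B).
$$
If $\|\mathcal A-\mathcal B\|^2\le\theta^2\epsilon^2\|\mathcal A\|^2=2\theta^2\tau$, this gives $\operatorname{st}(\mathcal B)\ge(1-2\theta^2)\tau/\lambda=(1-2\theta^2)s$. ∎

**Theorem 4.1.** *The output of Algorithm 2 satisfies $\|\mathcal A-\widehat{\mathcal A}\|\le\epsilon\|\mathcal A\|$ and*
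$$
\operatorname{st}(\widehat{\mathcal A})\le\frac{1+\eta}{1-2\theta^2}\,S_{\mathcal A}(\theta\epsilon)\qquad\text{for all }0<\theta<1/\sqrt2 .
$$

*Proof.* Initially, and after every iteration by Lemma 4.3, the stored tensor meets the tolerance and
$$
\operatorname{st}(\widehat{\mathcal A})\le(1+\eta_0)s_+,\qquad(1-2\theta^2)s_-\le S_{\mathcal A}(\theta\epsilon).
$$
At termination $s_+\le(1+\eta_0)s_-$, and $(1+\eta_0)^2\le1+\eta$. ∎

**Remark 4.1.** For example, the output is at most $2(1+\eta)$ times as large as any train of relative error $\epsilon/2$. The final value of $s_-$ is also a computed certificate: no train of relative error $\theta\epsilon$ has fewer than $(1-2\theta^2)s_-$ parameters.

### 4.2 The case for Algorithm 3

**Theorem 4.2.** *The output of Algorithm 3 satisfies $\|\mathcal A-\widehat{\mathcal A}\|\le\epsilon\|\mathcal A\|$ and*
$$
\operatorname{st}(\widehat{\mathcal A})\le\frac{(1+\eta)\,I}{(1-\theta^2)^2}\,S_{\mathcal A}(\theta\epsilon)\qquad\text{for all }0<\theta<1 .
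$$

*Proof.* Now $\|\mathbf X_n\|^2=\|\mathcal A\|^2-\tau+\tau_n>\tau_n$ and $\phi_n(m)=t_n'^{\,2}/(\lambda m)\le m/\lambda$, so the test is well defined. The matrix $\mathbf X_n'$ does not depend on $m$, so (4.1) applies to $t_n'$. As $(1+\delta R)^2\le1+\eta_0$, the chosen amounts again satisfy $(1+\eta_0)^{-1}\le\phi_n(m_n')\le1$.

On acceptance, the squared error is below $\tau=\epsilon^2\|\mathcal A\|^2$. Since $\mu_{n-1}=\nu_{n-1}$ and $\nu_0=\nu_N=1$,
$$
\operatorname{st}(\widehat{\mathcal A})\le I\sum_{n=1}^N\nu_{n-1}\nu_n\le I\sum_{n=1}^N\nu_n^2\le I\sum_{n=1}^N\kappa_n'^{\,2}\le(1+\eta_0)Is .
$$

On rejection at index $k$, perform step $k$ with amounts $(0,\tau_k)$. Then $\sum_{n\le k}m_n'=\tau$ and $m_n'\le\lambda\kappa_n'^{\,2}$ for $n\le k$. The ranks of any $\mathcal B$ satisfy $r_n\le r_{n-1}I_n$, so $\sum_{n=1}^Nr_n^2\le\operatorname{st}(\mathcal B)$. Lemma 4.1(b) and the Cauchy–Schwarz inequality give
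$$
\|\mathcal A-\mathcal B\|^2\ge\tau-\sum_{n\le k}\frac{m_n'r_n}{\kappa_n'}\ge\tau-\Bigl(\tau\lambda\sum_{n\le k}r_n^2\Bigr)^{1/2}\ge\tau\Bigl(1-\sqrt{\operatorname{st}(\mathcal B)/s}\Bigr).
$$
Hence $S_{\mathcal A}(\theta\epsilon)\ge(1-\theta^2)^2s$. The proof ends as that of Theorem 4.1. ∎

### 4.3 Comparison with TT-SVD and Greedy TT-SVD

Call a rule *spectral* if it always returns an $\epsilon$-TT-rank and depends only on $\epsilon$, the mode sizes and the singular values of the matrices $\mathbf A_{([n])}$. Greedy TT-SVD [4] is such a rule.

**Theorem 4.3.** *Let $N\ge3$ and $1/\sqrt{N-1}<\theta\le1$. On tensors of order $N$, neither TT-SVD nor any spectral rule achieves $(\theta,\beta)$ for any constant $\beta$.*

*Proof.* Choose $\zeta\in(0,1)$ with $(1-\zeta)(N-1)\theta^2>1$. Then choose $0<w<\theta^2/2$ so small that
$$
1-\bigl(1-(1-\zeta)w\bigr)^{N-1}>w/\theta^2=:\epsilon^2.\tag{4.3}
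$$
Let $k\geq1$, $I=(k+1)^2$, $c_0=\sqrt{1-w}$ and $c_1=\dots=c_k=\sqrt{w/k}$. Index basis vectors from zero and put $\psi=\sum_{i=0}^kc_i\,\mathbf e_i\otimes\mathbf e_i$. Consider three tensors of norm one with all mode sizes $I$:
$$
\mathcal A_1=\psi\otimes\mathbf e_0^{\otimes(N-2)},\qquad
\mathcal A_2=\sum_{i=0}^kc_i\,\mathbf e_i^{\otimes N},\qquad
\mathcal A_3=\mathbf e_0\otimes\psi^{\otimes(N-1)}\otimes\mathbf e_0 .
$$
In $\mathcal A_3$ the $2N$ factors lie in $\mathbb R^{k+1}$ and are grouped in consecutive pairs, so exactly one copy of $\psi$ crosses each interior cut.

Both $\mathcal A_1$ and $\mathcal A_2$ are at distance $\sqrt w=\theta\epsilon$ from $c_0\mathbf e_0^{\otimes N}$. Hence $S_{\mathcal A_1}(\theta\epsilon)=S_{\mathcal A_2}(\theta\epsilon)=NI$.

On $\mathcal A_1$, the first truncation of TT-SVD may discard a squared norm of at most $\epsilon^2/(N-1)<(1-\zeta)w$. This forces $\mu_1>\zeta k$.

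At every interior cut, both $\mathcal A_2$ and $\mathcal A_3$ have the singular values $c_0,\dots,c_k$. A spectral rule therefore returns the same $\boldsymbol\mu$ for both. Suppose that all $\mu_n\le\zeta k$, and let $\mathcal B$ have ranks at most $\boldsymbol\mu$. Let $\mathbf P_n$ be the orthogonal projector onto the column space of $\mathbf B_{([n])}$, acting on the first $n$ modes, and let $\mathbf P_0$ be the identity. Then $\mathbf P_n\mathbf P_{n-1}=\mathbf P_n$ and $\mathbf P_{N-1}\mathcal B=\mathcal B$.

The projector $\mathbf P_{n-1}$ does not act on the copy of $\psi$ that crosses cut $n$. At that cut, $\mathbf P_{n-1}\mathcal A_3$ thus has the singular values $c_i\|\mathbf P_{n-1}\mathcal A_3\|$, and so
$$
\|\mathbf P_n\mathcal A_3\|^2\le(1-w+\zeta w)\,\|\mathbf P_{n-1}\mathcal A_3\|^2 .
$$
By (4.3), $\|\mathcal A_3-\mathcal B\|^2\ge1-\|\mathbf P_{N-1}\mathcal A_3\|^2>\epsilon^2$. This contradicts the validity of the rule, so some $\mu_n>\zeta k$.

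In both cases $\beta\ge\zeta k/N$, and $k$ is arbitrary. ∎

The argument for $\mathcal A_1$ also covers the adaptive randomized algorithm of [4], which imposes the same condition on its first truncation.

## 5 Lower bounds for the fixed-precision problem

### 5.1 The tensor of a graph

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,p\}$ and $E\ne\emptyset$. Let $\operatorname{vc}(G)$ be the least size of a vertex cover. Fix $I\ge2$, and let $h$ be the least even integer with $K:=I^h\ge9Ip^2$. Then $K<9I^3p^2$. The tensor
$$
\Phi=K^{-1/2}\sum_{i_1,\dots,i_h=1}^I\mathbf e_{i_1}\otimes\dots\otimes\mathbf e_{i_h}\otimes\mathbf e_{i_h}\otimes\dots\otimes\mathbf e_{i_1}
$$
is known in physics as the rainbow state, see [13]. It has norm one and rank $I^{\min\{j,2h-j\}}$ at cut $j$. At cut $h$, its $K$ nonzero singular values are equal.

Give each edge $f=\{u,v\}$, $u<v$, its own block of $2h+1$ modes. On this block define
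$$
\Psi_{f,u}=\Phi\otimes\mathbf e_1,\qquad\Psi_{f,v}=\mathbf e_1\otimes\Phi,\qquad\Psi_{f,w}=\mathbf e_1^{\otimes(2h+1)}\quad(w\notin f).
$$
Put $\Psi_w=\bigotimes_{f\in E}\Psi_{f,w}$. Let $\mathcal L_1,\dots,\mathcal L_p$ be distinct standard basis tensors of order $\ell=\lceil\log_Ip\rceil$, and set
$$
\mathcal A_G=\sum_{w\in V}\mathcal L_w\otimes\Psi_w .
$$
All mode sizes equal $I$, and the $p$ summands are orthonormal. Concatenating the cores of the summands gives a TT representation with ranks at most $2K+p$. Its entries lie in $\{0,1,K^{-1/2}\}$ and are rational because $h$ is even. It can be written down in time polynomial in $p$ and $I$.

**Lemma 5.1.** *If $C\neq V$ is a vertex cover, there is a tensor $\mathcal B$ with $\|\mathcal A_G-\mathcal B\|^2=|C|$ and $\operatorname{st}(\mathcal B)\le4|E|K^2$.*

*Proof.* Take $\mathcal B=\sum_{w\notin C}\mathcal L_w\otimes\Psi_w$. In each block at most one endpoint survives. Let $\rho_0,\dots,\rho_{2h+1}$ be the ranks of that summand at the cuts of the block, with all $\rho_j=1$ if neither survives. All other summands have rank one there, so $\mathcal B$ has ranks at most $\rho_j+p$. Summing geometric series gives
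$$
\sum_{j=1}^{2h+1}\rho_{j-1}\rho_j\le\frac{8K^2}{3I}+1,\qquad\sum_{j=0}^{2h+1}\rho_j\le4K .
$$
The first $\ell$ modes contribute at most $I\ell p^2\le IKp^2$ parameters. Using $2h+1\le2K$ and $K\ge9Ip^2$,
$$
\operatorname{st}(\mathcal B)\le|E|\,I\Bigl(\frac{8K^2}{3I}+1+8pK+2p^2K+p^2K\Bigr)\le|E|\Bigl(\frac83K^2+12Ip^2K\Bigr)\le4|E|K^2 .\qquad∎
$$

**Lemma 5.2.** *Let $0<\gamma<1$. From any $\epsilon$-TT-rank $\boldsymbol\mu$ of $\mathcal A_G$, one can read off a vertex cover of size at most*
$$
\frac{\epsilon^2p}{1-\gamma}+\frac{\operatorname{st}(\boldsymbol\mu)}{\gamma^2IK^2}.
$$

*Proof.* For $f=\{u,v\}$ with $u<v$, let $n(f,u)$ be the cut after $h$ modes of its block, and put $n(f,v)=n(f,u)+1$. For $w\in f$, the tensor $\Psi_w$ has $K$ singular values $K^{-1/2}$ at the cut $n(f,w)$. Define
$$
C_0=\{w\in V:\ \mu_{n(f,w)}<\gamma K\text{ for some edge }f\ni w\}.
$$
Let $\mathcal B$ have ranks at most $\boldsymbol\mu$ and satisfy $\|\mathcal A_G-\mathcal B\|^2\le\epsilon^2p$. Let $\mathcal B_w$ be its slice at the index of $\mathcal L_w$.

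The unfoldings of $\mathcal B_w$ are submatrices of those of $\mathcal B$. For $w\in C_0$, the Eckart–Young theorem therefore gives $\|\Psi_w-\mathcal B_w\|^2>1-\gamma$. The slices are disjoint, so $(1-\gamma)|C_0|\le\epsilon^2p$.

If $C_0$ misses an edge $f$, then both $\mu_{n(f,u)}$ and $\mu_{n(f,v)}$ are at least $\gamma K$. The core between these two cuts contributes at least $\gamma^2IK^2$ to $\operatorname{st}(\boldsymbol\mu)$. Different edges have different cores, so at most $\operatorname{st}(\boldsymbol\mu)/(\gamma^2IK^2)$ edges are missed. Add one endpoint of each to $C_0$. ∎

**Theorem 5.1.** *Fix rational $\theta\in(0,1]$ and $\gamma\in(0,1)$. Suppose that an algorithm achieves $(\theta,\beta)$ on tensors with all mode sizes $I$. Then fewer than $p$ calls to it, and further work polynomial in $p$ and $I$, produce a vertex cover of $G$ of size at most*
$$
\frac{1+\gamma}{(1-\gamma)\theta^2}\operatorname{vc}(G)+\frac{4\beta|E|}{\gamma^2I}.\tag{5.1}
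$$

*Proof.* For each $k=1,\dots,p-1$, choose a rational $\epsilon$ of polynomial length with $k\le\theta^2\epsilon^2p\le(1+\gamma)k$. If $\epsilon\ge1$, take the cover $V$, which then has size at most $(1+\gamma)k/\theta^2$. Otherwise run the algorithm on $(\mathcal A_G,\epsilon)$ and apply Lemma 5.2. Return the smallest cover found.

Consider $k=\operatorname{vc}(G)$. If $\epsilon\ge1$, then $V$ satisfies (5.1). If $\epsilon<1$, Lemma 5.1 gives $S_{\mathcal A_G}(\theta\epsilon)\le4|E|K^2$. Hence $\operatorname{st}(\boldsymbol\mu)\le4\beta|E|K^2$, and Lemma 5.2 gives (5.1). ∎

### 5.2 The threshold

We use two results on vertex cover.

- **(V1)** [11] For every fixed $\alpha<2$, it is NP-hard to approximate the minimum vertex cover of a simple unweighted graph within a factor $\alpha$.
- **(V2)** [1] Assume the Unique Games Conjecture. For every $\alpha<2$ there is a $d$ such that this task is NP-hard, under randomized reductions, on graphs of maximum degree $d$.

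**Theorem 5.2.** *Fix $1/\sqrt2<\theta\le1$, and let the input be a train with rational cores and all mode sizes $I$.*

(a) *Unless $\mathrm P=\mathrm{NP}$, there is no $\xi>0$ for which a polynomial-time algorithm achieves $(\theta,I^{1-\xi})$.*

(b) *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a $c_\theta>0$ such that, for each fixed $I\ge2$, no polynomial-time algorithm achieves $(\theta,c_\theta I)$. This remains true if the input is the list of nonzero entries of the tensor.*

*Both statements hold even if the algorithm returns only the ranks.*

*Proof.* Decreasing $\theta$ only makes the task easier, so we may take $\theta$ rational. Choose a rational $\gamma\in(0,1)$ with
$$
\alpha:=\frac{1+\gamma}{(1-\gamma)\theta^2}+\gamma<2 .
$$
By Theorem 5.1, we obtain an $\alpha$-approximate vertex cover whenever the last term of (5.1) is at most $\gamma\operatorname{vc}(G)$.

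For (a), take $I$ polynomial in $|E|$ with $I^\xi\ge4|E|/\gamma^3$. The last term is then at most $\gamma$, and (V1) applies.

For (b), take $d$ from (V2) and $c_\theta=\gamma^3/(4d)$. Since $|E|\le d\operatorname{vc}(G)$, the last term is at most $\gamma\operatorname{vc}(G)$, and (V2) applies. In this case $\mathcal A_G$ has at most $pK^d$ nonzero entries, which can be listed in polynomial time. ∎

**Remark 5.1.** Reference [11] is a recent preprint. Without it, part (a) holds for $\theta>2^{-1/4}$ by the $\sqrt2$-hardness of vertex cover [8]. It also holds for all $\theta>1/\sqrt2$ under the Unique Games Conjecture, by [9].

**Remark 5.2.** Theorem 5.2 concerns compressed or sparse input with growing order. It does not restrict algorithms that may take time polynomial in the $I^N$ entries of the full array. Theorems 4.1 and 4.2 apply to every form of input.

## 6 Conclusions

The storage of a fixed-precision TT approximation can be controlled independently of the order, and the attainable factor jumps at $\theta=1/\sqrt2$. Below this value it is a constant, which can be taken arbitrarily close to one for small $\theta$. For $1/\sqrt2<\theta<1$, it is of the order of the mode size, under the hypotheses of Theorem 5.2. The proof of the lower bound shows that the difficulty already lies in choosing the ranks.

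Two questions remain open: the best factor at $\theta=1/\sqrt2$ itself, and whether the constant $1/(1-2\theta^2)$ can be lowered. Our operation counts assume exact arithmetic, and we have carried out neither a rounding-error analysis nor numerical experiments.

## References

[1] P. Austrin, S. Khot, and M. Safra, *Inapproximability of vertex cover and independent set in bounded degree graphs*, Theory of Computing, 7 (2011), pp. 27–43.

[2] M. Bachmayr and R. Schneider, *Iterative methods based on soft thresholding of hierarchical tensors*, Foundations of Computational Mathematics, 17 (2017), pp. 1037–1083.

[3] R. Bar-Yehuda and S. Even, *A linear-time approximation algorithm for the weighted vertex cover problem*, Journal of Algorithms, 2 (1981), pp. 198–203.

[4] M. Che, Y. Wei, and H. Yan, *Randomized algorithms for computing the tensor train approximation and their applications*, arXiv:2405.07147 (2024).

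[5] M. Ghadiri, M. Fahrbach, G. Fu, and V. Mirrokni, *Approximately optimal core shapes for tensor decompositions*, arXiv:2302.03886 (2023).

[6] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff, *Frequent Directions: simple and deterministic matrix sketching*, SIAM Journal on Computing, 45 (2016), pp. 1762–1792.

[7] K. Jain and V. V. Vazirani, *Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation*, Journal of the ACM, 48 (2001), pp. 274–296.

[8] S. Khot, D. Minzer, and M. Safra, *Pseudorandom sets in Grassmann graph have near-perfect expansion*, Annals of Mathematics, 198 (2023), pp. 1–92.

[9] S. Khot and O. Regev, *Vertex cover might be hard to approximate to within $2-\varepsilon$*, Journal of Computer and System Sciences, 74 (2008), pp. 335–349.

[10] A. V. Mahankali, D. P. Woodruff, and Z. Zhang, *Near-linear time and fixed-parameter tractable algorithms for tensor decompositions*, arXiv:2207.07417 (2022).

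[11] OpenAI, *The factor-two hardness threshold for vertex cover*, preprint, github.com/openai/math (September 2026).

[12] I. V. Oseledets, *Tensor-train decomposition*, SIAM Journal on Scientific Computing, 33 (2011), pp. 2295–2317.

[13] G. Vitagliano, A. Riera, and J. I. Latorre, *Volume-law scaling for the entanglement entropy in spin-1/2 chains*, New Journal of Physics, 12 (2010), 113049.
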